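# Optimal Conditioning of Benign Risks in the Eigendecomposition Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods estimate the $r$ leading eigenvectors of a symmetric $N\times N$ mean matrix, and can be viewed as minimizing the Brockett cost on the Stiefel manifold. We determine how far the conditioning of this landscape can be improved by changing the loss, the parameter space, and the data-independent metric. We assume $r\le N-2$, distinct leading eigenvalues, and exact recovery of the eigenvectors whatever the data distribution. On the Stiefel manifold, Brockett costs are then the only possible losses. On general manifolds, we consider smooth strict saddle risks and matrices with $(\lambda_r-\lambda_N)/(\lambda_r-\lambda_{r+1})\le\Gamma$, where $\Gamma>1$. The best worst-case condition number of the Hessian at a minimizer is infinite with fewer than $Nr-r(r-1)/2-1$ parameters. It equals $\Gamma$ from there up to $N(N+1)/2-3$ parameters, and equals $1$ beyond. The obstruction is also typical. For fixed $r$ and spiked Gaussian matrices above the spectral threshold, the same eigenvalue ratio is asymptotically optimal among analytic strict saddle risks that are affine in the data and have $o(N^2)$ parameters and $e^{o(N^2)}$ minimizers. We apply these results to matrix sensing and quadratic sensing.

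## I. Introduction

A spectral method averages the data into a symmetric matrix and extracts its leading eigenvectors. This step can be written as risk minimization. Li, Tang, and Wakin [1] use the Brockett cost [2]
$$g(X)=-\tfrac12\operatorname{tr}(X^\top MX\mathbf N),\qquad X^\top X=I_r,\tag{1}$$
with weights $\mathbf N=\operatorname{diag}(r,\dots,1)$. They prove a robust strict saddle property for $g$ and transfer it to empirical risks by uniform convergence, following [3], [4]. They also suggest that the weighted objective may lead to extensions of subspace iteration.

The weights, the loss, the manifold, and the metric in (1) are all choices. In this work, we ask how much better any other choice can be. We measure a landscape by the condition number of its Hessian at a minimizer. This number bounds the ratio of smoothness to curvature in a robust strict saddle property from below, and it governs the local rate of gradient descent. For (1), it is at most $2r(\lambda_1-\lambda_N)/d_{\min}$, where $d_{\min}$ is the smallest of the first $r$ eigengaps.

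We assume $r\le N-2$ and that the possible mean matrices fill a neighborhood of a multiple of the identity. We require the minimizers to give the eigenvectors exactly, whatever the data distribution. Our results are as follows.

- On the Stiefel manifold, every such loss is a Brockett cost, and no regularity is assumed. In the Euclidean metric, the condition number is therefore always at least $r^2$.
- With $r-1$ more parameters and a different metric, the condition number drops to $(\lambda_r-\lambda_N)/(\lambda_r-\lambda_{r+1})$. No smooth strict saddle risk improves on this in the worst case until it has $N(N+1)/2-2$ parameters, which is enough to store $M$ up to shift and scale.
- For fixed $r$, the same ratio is asymptotically optimal on typical spiked Gaussian matrices above the spectral threshold. Here the competing risks are also analytic and affine in the data, with $o(N^2)$ parameters and $e^{o(N^2)}$ minimizers.

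To our knowledge, such lower bounds were previously available only for particular losses. Siegel [5] optimizes the condition number over the Brockett weights. Bao et al. [6] show that two autoencoder losses for ordered principal components become ill-conditioned as $r$ grows, and Alimisis and Vandereycken [7] analyze the block Rayleigh quotient. Lower bounds for matrix-vector queries [8] do not apply here, since one gradient of a general risk may evaluate as many arbitrary linear functionals of $M$ as there are parameters.

The elicitation literature bounds the number of parameters that a consistent loss needs [9], [10], [11]. In particular, Frongillo [12] gives losses that elicit leading eigenvectors and eigenvalues. We take from this literature the fact that the distributions sharing a critical point form an affine set of small codimension. Our lower bounds come from following the Hessian along that set. Other borrowed ideas are credited where they are used.

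Section II defines the class of risks, and Section III states the main results. Section IV treats two sensing problems, and Section V concludes. The longer proofs are in the appendices.

**Notation:** We write $\mathbb S$ for the symmetric $N\times N$ matrices with the trace inner product, and set $q=N(N+1)/2$ and $n=N-r$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A matrix $M\in\mathbb S$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, unit eigenvectors $v_i$, gaps $d_i=\lambda_i-\lambda_{i+1}$, and traceless part $M^\circ$. We set $d_{\min}=\min_{i\le r}d_i$. For $H\succeq0$, $\operatorname{cond}(H)$ is the ratio of its extreme eigenvalues, and is $\infty$ if $H$ is singular. Positive constants $c,C$ may change between occurrences.

## II. Problem Formulation

Throughout, $1\le r\le N-2$. Define
$$\mathcal M=\{M\in\mathbb S:d_{\min}>0\},\qquad \gamma(M)=\frac{\lambda_r-\lambda_N}{\lambda_r-\lambda_{r+1}},\qquad \mathcal M_\Gamma=\{M\in\mathcal M:\gamma(M)\le\Gamma\}.$$
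An *ordered eigenframe* of $M\in\mathcal M$ is a point $[\pm v_1,\dots,\pm v_r]$ of the Stiefel manifold $\operatorname{St}(N,r)$.

A sample $z$ from a set $\mathcal Z$ has a surrogate matrix $Y(z)\in\mathbb S$. We assume that the convex hull of $Y(\mathcal Z)$ contains a neighborhood of a multiple of $I_N$. This holds for $Y=aa^\top$ in principal component analysis, $Y=y(A+A^\top)/2$ in matrix sensing, and $Y=y\,aa^\top$ in quadratic sensing. The letter $P$ denotes a finitely supported distribution on $\mathcal Z$, and $M_P=\mathbb E_PY$.

**Definition II.1.** A *formulation* consists of

- a Riemannian manifold $\Theta$ without boundary, whose dimension is the number of parameters;
- a loss $\ell(\theta,z)$ that is $C^2$ in $\theta$;
- differentiable decoders $\pi_1,\dots,\pi_r:\Theta\to\mathbb S$.

None of these depends on $P$. The risk is $g_P=\mathbb E_P\,\ell(\cdot,z)$. A *regular minimizer* is a critical point with positive definite Hessian.

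**Definition II.2.** A formulation is *benign* on a subset of $\mathcal M$ if the following hold whenever $M_P$ lies in that subset.

- **(B1)** The risk $g_P$ has a regular minimizer, and every regular minimizer $\theta$ satisfies $\pi_i(\theta)=v_iv_i^\top$ for $i\le r$, where the $v_i$ are the eigenvectors of $M_P$.
- **(B2)** At every other critical point, the Hessian has a negative eigenvalue.

The cost (1) is benign on $\mathcal M$ by [1, Theorems III.2 and III.3]. It is a *plug-in* formulation, meaning that the risk depends only on $M=M_P$, is defined for all $M\in\mathbb S$, and has the form
$$g_M(\theta)=a(\theta)-\langle\Phi(\theta),M\rangle,\qquad \Phi(\theta)\in\mathbb S.\tag{2}$$

General losses reduce to this form locally. An interior point of the convex hull of $Y(\mathcal Z)$ is interior to a simplex whose vertices are means of distributions. Barycentric coordinates then give an *affine family* $M\mapsto P_M$ on a ball around that point, with $P_M$ having mean $M$. The risk $g_M:=g_{P_M}$ has the form (2).

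## III. Main Results

### A. Warm Up: Losses on the Stiefel Manifold

We first keep the parameter space of [1] and vary only the loss. The following theorem is proved in Appendix A.

**Theorem III.1.** *Let $\ell:\operatorname{St}(N,r)\times\mathcal Z\to\mathbb R$ be any function. Let $M_0\in\mathcal M$ be interior to the convex hull of $Y(\mathcal Z)$, with ordered eigenframe $X_0$. Suppose that every ordered eigenframe of $M_P$ minimizes $g_P$ whenever $M_P$ lies in some fixed neighborhood of $M_0$. Then there are weights $\mathbf N=\operatorname{diag}(\mu_1,\dots,\mu_r)$ with $\mu_1\ge\dots\ge\mu_r\ge0$ and a function $h$ such that*
$$\ell(X,z)=-\tfrac12\operatorname{tr}(X^\top Y(z)X\mathbf N)+h(z)\tag{3}$$
*for all $z\in\mathcal Z$ and all $X$ near $X_0$. If the hypothesis holds whenever $M_P\in\mathcal M$, then (3) holds on all of $\operatorname{St}(N,r)$.*

Thus even a loss tailored to a known $M_0$ has no freedom beyond the weights. In the Euclidean metric, the Hessian of the Brockett cost at an ordered eigenframe has eigenvalues [1, Appendix B]
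$$\tfrac12(\mu_i-\mu_j)(\lambda_i-\lambda_j)\quad(i<j\le r),\qquad \mu_i(\lambda_i-\lambda_j)\quad(i\le r<j).\tag{4}$$
We now optimize the weights as in [5]. All numbers in (4) are at least $1$ exactly when $\mu_r\ge1/d_r$ and $\mu_i-\mu_{i+1}\ge2/d_i$ for $i<r$. The largest is $\mu_1(\lambda_1-\lambda_N)$. Together with $\lambda_1-\lambda_N\ge\sum_{i\le r}d_i$ and the Cauchy–Schwarz inequality, this gives the following bound.

**Corollary III.1.** *For every loss in Theorem III.1 and every $P$ with mean $M_0$, in the Euclidean metric,*
$$\operatorname{cond}(\operatorname{hess}g_P(X_0))\ \ge\ (\lambda_1-\lambda_N)\Big(\frac1{d_r}+\sum_{i<r}\frac2{d_i}\Big)\ \ge\ r^2.$$
*The first inequality is an equality for suitable weights.*

When the first $r$ gaps are equal, the cost used in [1] is therefore within a factor $2r/(2r-1)$ of the best possible loss on $\operatorname{St}(N,r)$.

### B. General Case: Arbitrary Parameters and Metrics

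To do better, we let the weights become variables. Define
$$\Theta_r=\{Z\in\mathbb S:\ \operatorname{tr}Z=0,\ \|Z\|_F=1,\ \lambda_1(Z)>\dots>\lambda_{r+1}(Z)=\dots=\lambda_N(Z)\}.$$
Its points have the form $Z=(X\mathbf NX^\top)^\circ$, and its dimension is
$$D_r=Nr-\frac{r(r-1)}2-1=\dim\operatorname{St}(N,r)+r-1.$$
We use the Frobenius metric, the loss $-\langle Z,Y(z)\rangle$, and the decoders $\pi_i(Z)=x_ix_i^\top$, where $x_i$ is the $i$-th column of $X$. This is a variant of least squares on a fixed-rank manifold, whose Hessian is well understood [13]. The next proposition is proved in Appendix B.

**Proposition III.1.** *The formulation on $\Theta_r$ is benign on $\mathcal M$. For each $M\in\mathcal M$ it has exactly one regular minimizer, and the condition number there equals $\gamma(M)$.*

Let $\kappa^\star(D,\Gamma)$ be the infimum, over formulations that are benign on $\mathcal M_\Gamma$ and have $\dim\Theta\le D$, of
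$$\sup\{\operatorname{cond}(\operatorname{hess}g_P(\theta)):\ M_P\in\mathcal M_\Gamma,\ \theta\text{ a regular minimizer of }g_P\}.$$
An empty infimum is $\infty$. The following theorem, proved in Appendix C, determines this quantity for every $D$.

**Theorem III.2.** *For every $\Gamma>1$,*
$$\kappa^\star(D,\Gamma)=\begin{cases}\infty,&D<D_r,\\ \Gamma,&D_r\le D\le N(N+1)/2-3,\\ 1,&D\ge N(N+1)/2-2.\end{cases}$$
*The lower bounds hold without (B2).*

Exactly $r-1$ parameters beyond the frame are thus needed to remove the gaps $d_1,\dots,d_{r-1}$ from the condition number. Further parameters give no worst-case gain until $\Theta$ can store the matrix and leave the eigendecomposition to the decoder.

**Remark III.1.** At a minimizer with condition number $\kappa$, the linearization of Riemannian gradient descent with any constant step has spectral radius at least $(\kappa-1)/(\kappa+1)$. Subspace iteration with the shift $(\lambda_{r+1}+\lambda_N)/2$ has rate $(\gamma(M)-1)/(\gamma(M)+1)$. Hence no benign formulation with at most $q-3$ parameters gives constant-step gradient descent a better worst-case local rate on $\mathcal M_\Gamma$ than this classical method.

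### C. Conditioning of Typical Empirical Risks

The hard matrices in Theorem III.2 depend on the formulation. One might hope that extra parameters still act as a preconditioner on random data. We show that they do not.

Call a sequence of formulations, indexed by $N$, *subquadratic* if

- each is a plug-in formulation that is benign on $\mathcal M$, with $\Theta$, $a$, and $\Phi$ real analytic;
- $\dim\Theta=o(N^2)$;
- the number of regular minimizers is at most $e^{o(N^2)}$, uniformly over $M\in\mathcal M$.

The metrics are arbitrary. For fixed $r$, both (1) and $\Theta_r$ qualify.

Let $\Xi$ be a standard Gaussian vector in $\mathbb S$, and put $W=\sqrt{2/N}\,\Xi$. This is the Gaussian orthogonal ensemble with limiting spectrum $[-2,2]$.

**Theorem III.3.** *Fix $r$. Let $Y=M_\star+W$, where $M_\star$ is deterministic of rank $r$ and its nonzero eigenvalues converge to $\beta_1>\dots>\beta_r>1$. Put*
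$$\kappa_\beta=\Big(\frac{\beta_r+1}{\beta_r-1}\Big)^2.$$
*For every subquadratic sequence and every $\delta>0$, with probability tending to one, all regular minimizers of $g_Y$ have condition number at least $\kappa_\beta-\delta$. For the formulation on $\Theta_r$, the condition number converges to $\kappa_\beta$ in probability.*

The proof is in Appendix D. A good condition number would force the metric at the minimizer to be correlated with the bulk of $W$. Although the minimizer depends on $W$, we show that such a correlation is exponentially unlikely.

## IV. Applications

The correspondence in [1, Corollary III.1] between a population risk $g$ and an empirical risk $f$ requires $\epsilon,\eta>0$ such that, among other conditions,
$$\|\operatorname{grad}g\|_F\le\epsilon\ \Rightarrow\ |\lambda_{\min}(\operatorname{hess}g)|\ge\eta,\qquad \sup_{\operatorname{St}(N,r)}\|\operatorname{grad}f-\operatorname{grad}g\|_F\le\frac\epsilon2.\tag{5}$$
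Call a loss on $\operatorname{St}(N,r)$ *consistent* if it satisfies the global hypothesis of Theorem III.1. After dropping $h$, the risks $g$ and $f$ are the Brockett costs of $\mathbb E\widehat Y$ and of the sample mean $\widehat Y$. Let $\mathbb E\widehat Y\in\mathcal M$ have gaps $d_i$, and define
$$\omega=\sum_{i=1}^r\Big(\sum_{k=i}^r\frac1{d_k}\Big)^2,\qquad E=\widehat Y-\mathbb E\widehat Y.$$

**Lemma IV.1.** *If $r\le N/2$ and (5) holds for some consistent loss, then $\omega\|E^\circ\|_F^2\le N/4$.*

*Proof.* By (4) and (5), we have $\mu_1>\dots>\mu_r>\mu_{r+1}:=0$. Start at an ordered eigenframe, and rotate it in the plane of $v_i,v_{i+1}$ through a right angle. The smallest Hessian eigenvalue passes from positive to negative, so it vanishes on the way. The formula
$$\operatorname{grad}g=(XX^\top-I)MX\mathbf N-\tfrac12X[X^\top MX,\mathbf N],\qquad M=\mathbb E\widehat Y,$$
bounds the gradient norm on this path by $(\mu_i-\mu_{i+1})d_i/2$. By (5), this bound exceeds $\epsilon$. Hence $\sum_i\mu_i^2\ge4\epsilon^2\omega$.

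A uniformly random orthonormal pair $x,y$ satisfies $\mathbb E(x^\top Ey)^2=\|E^\circ\|_F^2/((N-1)(N+2))$. Averaging the component $(I-XX^\top)EX\mathbf N$ of the gradient difference over $X$ gives
$$\frac{\epsilon^2}4\ge4\epsilon^2\omega\,\frac{n\|E^\circ\|_F^2}{(N-1)(N+2)}.$$
The claim follows since $n\ge N/2$. ∎

We also use a small-ball bound. A nonzero positive semidefinite quadratic form $Q$ in a standard Gaussian vector satisfies
$$\mathbb P(Q\le t\,\mathbb EQ)\le\sqrt{et}.\tag{6}$$
Indeed, $\mathbb Ee^{-sQ/\mathbb EQ}\le(1+2s)^{-1/2}$, and one applies Markov's inequality with $s=1/(2t)$.

Below, $M\in\mathcal M$ is positive semidefinite of rank $r\le N/2$. We split $\ker M$ into two orthogonal subspaces of dimension at least $N/6$. The corresponding off-diagonal block $\widehat Y_{12}$ is also a block of $E^\circ$, because $\mathbb E\widehat Y-M$ is a multiple of $I_N$ in both applications.

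### A. Matrix Sensing

Let $y_i=\langle A_i,M\rangle$ for independent matrices $A_1,\dots,A_m$ with standard Gaussian entries, and let $\widehat Y=\frac1m\sum_iy_i(A_i+A_i^\top)/2$.

Given $y$, the entries of $\widehat Y_{12}$ are independent centered Gaussians of variance $\|y\|_2^2/(2m^2)$. Applying (6) to this block and then to $\|y\|_2^2$ gives $\|E^\circ\|_F^2\ge cN^2\|M\|_F^2/m$ with probability at least $3/4$. Therefore, for every consistent loss, (5) can hold with probability at least $1/2$ only if
$$m\ge c\,\omega\|M\|_F^2N.$$
For equal gaps, this implies $m\ge c\,d_{\min}^{-2}r^4\|M\|^2N$. The sample size stated in [1] is $Cd_{\min}^{-2}r^5\|M\|^2N\log N$. As a general guarantee for (5), it can be lowered by at most a factor of order $r\log N$, whichever consistent loss is used.

For the conditioning of the empirical risk itself, we obtain an exact limit. Put $m_0=N\|M\|_F^2/(2\lambda_r^2)$.

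**Corollary IV.1.** *Fix $r$ and $\lambda_1>\dots>\lambda_r>0$, and let $N\to\infty$ with $m/m_0\to\alpha>1$. For every subquadratic sequence, all regular minimizers of the empirical risk have condition number at least*
$$\Big(\frac{\sqrt\alpha+1}{\sqrt\alpha-1}\Big)^2-o_{\mathbb P}(1).$$
*The formulation on $\Theta_r$ attains this limit.*

*Proof.* Let $\Xi^\perp$ be a standard Gaussian vector in $M^\perp\subset\mathbb S$. In distribution,
$$\widehat Y=tM+\|M\|_F\sqrt{t/m}\;\Xi^\perp,\qquad t\sim\chi_m^2/m,$$
with $t$ independent of $\Xi^\perp$. Compare this with $Y'=t'M+\|M\|_F\,\Xi^\perp/\sqrt m$, where $t'\sim\mathcal N(1,1/m)$ is independent of $\Xi^\perp$. After division by $\|M\|_F\sqrt{N/(2m)}$, the matrix $Y'$ follows the model of Theorem III.3 with $\beta_r=\sqrt\alpha$. Since $\|\widehat Y-Y'\|\to0$ in probability, Proposition III.1 gives the second claim. Also, the rescaled $\widehat Y$ lies in the typical set $\mathcal T$ of Appendix D with probability tending to one.

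Write a matrix as $tM+\|M\|_F\,x/\sqrt m$ with $x\perp M$. The region $|t-1|\le m^{-1/3}$, $\|x\|_F^2\le2q$ contains $\widehat Y$ with probability tending to one. In this region, the ratio of the densities of $\widehat Y$ and $Y'$ is at most
$$Cm\,e^{m^{1/3}/2}\;t^{-(q-1)/2}\,e^{\|x\|_F^2(1-1/t)/2}=e^{o(N^2)}.$$
The exponential bound (11) of Appendix D therefore transfers from $Y'$ to $\widehat Y$ on this region, which proves the first claim. ∎

### B. Quadratic Sensing

Let $M=X^\star X^{\star\top}$, $y_i=a_i^\top Ma_i$, and $\widehat Y=\frac1m\sum_iy_ia_ia_i^\top$, with independent isotropic Gaussian vectors $a_i$ normalized as in [1]. Phase retrieval is the case $r=1$.

Here $\widehat Y_{12}=\frac1m\sum_iy_ib_ic_i^\top$, where $b_i$ and $c_i$ are the components of $a_i$ in the two subspaces. They are independent of each other and of $y_i$. Apply (6) three times: to $\|\widehat Y_{12}\|_F^2$ given $(y,b)$, to $\sum_iy_i^2\|b_i\|_2^2$ given $y$, and to $\sum_iy_i$. Since $\sum_iy_i^2\ge(\sum_iy_i)^2/m$, we obtain $\|E^\circ\|_F^2\ge cN^2(\operatorname{tr}M)^2/m$ with probability at least $3/4$.

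Hence, for every consistent loss, (5) can hold with probability at least $1/2$ only if
$$m\ge c\,\omega\|X^\star\|_F^4N.$$
For equal gaps, this implies $m\ge c\,d_{\min}^{-2}r^3\|X^\star\|_F^4N$. The sample size stated in [1] exceeds this bound by a factor of order $r\log^2N$.

## V. Conclusion

We have determined the best worst-case conditioning of a benign risk for the eigendecomposition problem at every parameter count. On the Stiefel manifold only the weights can be changed. Making them variables, with a suitable metric, reaches the optimum, and the same formulation is optimal among subquadratic sequences on spiked Gaussian data.

Three questions remain open. Our arguments need exact recovery and do not cover risks whose minimizers only approximate the eigenvectors. The manifold $\Theta_r$ is not compact for $r\ge2$, and we have not proved global convergence guarantees on it. Finally, we have not shown that the lower bounds on the sample size needed for (5) are attained.

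## Appendix A: Proof of Theorem III.1

We combine Savage's representation of consistent losses by convex functions [14] with a local analogue of Gleason's theorem on frame functions [15]. For $Q=[q_1,\dots,q_N]\in O(N)$, let $\partial_{jk}$ denote differentiation along the rotation $\dot q_j=q_k$, $\dot q_k=-q_j$.

**Lemma A.1.** *Let $N\ge3$, and let $c_1,\dots,c_N$ be locally Lipschitz on a connected open set $\mathcal O\subset O(N)$. Suppose that almost everywhere, for all distinct $i,j,k$,*
$$\partial_{jk}c_i=0,\qquad \partial_{jk}(c_j+c_k)=0.\tag{7}$$
*Then $c_i(Q)=q_i^\top Bq_i+b_i$ for some $B\in\mathbb S$ and $b\in\mathbb R^N$.*

By perturbing the trailing eigenvalues, we may assume that $M_0$ has simple spectrum. Choose a ball $\mathcal B$ around $M_0$ on which the hypothesis holds and an affine family exists. Let $\mathcal B'$ be the concentric ball of half the radius.

Choose an open set $\mathcal L$ of strictly decreasing vectors and a connected open set $\mathcal O\subset O(N)$, containing a completion of $X_0$, such that $Q\operatorname{diag}(\lambda)Q^\top\in\mathcal B'$ on $\mathcal O\times\mathcal L$. Write $X$ for the first $r$ columns of $Q$. These frames form a neighborhood $\mathcal U$ of $X_0$.

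Consider any affine family on $\mathcal B'$, with risk (2). The function $V(M)=-\min_Xg_M(X)$ is finite and convex, hence locally Lipschitz. By hypothesis,
$$V(Q\operatorname{diag}(\lambda)Q^\top)=\sum_i\lambda_ic_i(Q)-a(X),\qquad c_i(Q)=q_i^\top\Phi(X)q_i.$$
Evaluating at $N+1$ affinely independent values of $\lambda$ shows that $a$ and the $c_i$ are locally Lipschitz in $Q$.

Fix a point $Q$ at which they are all differentiable. The function
$$Q'\mapsto V(Q'\operatorname{diag}(\lambda)Q'^\top)-\langle\Phi(X),Q'\operatorname{diag}(\lambda)Q'^\top\rangle+a(X)$$
is nonnegative and vanishes at $Q'=Q$. Its derivative there is zero for every $\lambda\in\mathcal L$. Comparing coefficients gives
$$da=0,\qquad dc_i=2q_i^\top\Phi(X)\,dq_i.$$
Thus $a$ is constant on $\mathcal U$, and (7) holds.

By Lemma A.1, $V(M)=\langle B,M\rangle+\sum_ib_i\lambda_i(M)-a$ on the open set of matrices $Q\operatorname{diag}(\lambda)Q^\top$. This function is differentiable there, and $\Phi(X)$ is a subgradient. Hence $\Phi(X)=B+Q\operatorname{diag}(b)Q^\top$. The left side does not depend on the last $n$ columns of $Q$, so $b_{r+1}=\dots=b_N$. Absorbing this common value into $B$ gives
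$$\Phi(X)=B+\tfrac12X\mathbf NX^\top\qquad(X\in\mathcal U)$$
with $\mathbf N$ diagonal.

Now fix a family $P_M$ on $\mathcal B$ and a sample $z$. For small $t>0$,
$$M\mapsto(1-t)P_{(M-tY(z))/(1-t)}+t\delta_z$$
is an affine family on $\mathcal B'$. The term of its risk that does not involve $M$ is
$$(1-t)a(X)+t\big(\ell(X,z)+\langle\Phi(X),Y(z)\rangle\big).$$
By the argument above, this term is constant on $\mathcal U$. This proves (3). The ordering of the weights follows from (4), since the Hessian at a minimizer is positive semidefinite.

Under the global hypothesis, every frame is an ordered eigenframe of an admissible $M_0$ near a multiple of $I_N$. So (3) holds locally everywhere. If two local representations overlap, then $X(\mathbf N-\mathbf N')X^\top$ is constant on an open set, because $Y(\mathcal Z)$ spans $\mathbb S$. This constant commutes with all rotations and has rank less than $N$, so it is zero. The representations therefore agree, and $\operatorname{St}(N,r)$ is connected. ∎

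### A. Proof of Lemma A.1

Suppose first that the $c_i$ are smooth. By the first equation in (7), locally $c_i(Q)=p_i(q_i)$. Extend each $p_i$ homogeneously of degree two. The second equation becomes
$$y^\top\nabla p_j(x)=x^\top\nabla p_k(y)\tag{8}$$
for orthogonal $x,y$ near a given orthonormal pair.

Fix $x$ and put $T=D^3p_j(x)$. Homogeneity gives $T[x,\cdot,\cdot]=0$. Differentiating (8) twice in $x$ along $w\perp y$ gives $T[w,w,y]=0$, for $y$ in an open subset of $x^\perp$. Substituting $w=\|y\|_2^2v-(v^\top y)y$ turns this into a polynomial identity. It therefore holds for all orthogonal $w,y\in x^\perp$.

It follows that $w\mapsto T[w,w,w]$ has zero derivative on the unit sphere of $x^\perp$. This sphere is connected because $N\ge3$, and the function is odd, so it vanishes. Thus $T=0$, and locally $p_j(x)=x^\top B_jx$ with $B_j\in\mathbb S$. By (8), every $x$ in an open set is an eigenvector of $B_j-B_k$, so this difference is scalar. This gives the claimed form locally, and analyticity extends it to the connected domain.

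In general, replace $c_i(Q)$ by $\int c_i(RQ)\varrho(R)\,dR$, where $\varrho$ is a smooth probability density concentrated near the identity. This preserves (7). On each relatively compact connected open subset of $\mathcal O$, the smoothed tuples converge uniformly to $(c_i)$. They lie in the finite-dimensional space described in the lemma, so the limit does too. Exhausting $\mathcal O$ and using analyticity finishes the proof. ∎

## Appendix B: Proof of Proposition III.1

Write $Z=\operatorname{diag}(z_1,\dots,z_N)$ in an eigenbasis. Let $\mathcal W$ be the space of traceless diagonal matrices whose last $n$ entries are equal. The tangent vectors at $Z$ are $w+[\Omega,Z]$, with $w\in\mathcal W\cap Z^\perp$ and $\Omega$ skew-symmetric.

Hence $Z$ is critical exactly when $M$ commutes with $Z$ and the projection of $M$ onto $\mathcal W$ is $sZ$, where $s=\langle M,Z\rangle$. Choose the basis so that $M=\operatorname{diag}(\alpha_1,\dots,\alpha_N)$, and let $\bar\alpha$ be the mean of the last $n$ entries. Then
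$$\alpha_i-\bar\alpha=s(z_i-z_N)\qquad(i\le r).\tag{9}$$

Along the curve $e^{t\Omega}(Z+tw)e^{-t\Omega}/\sqrt{1+t^2\|w\|_F^2}$, the second derivative of the risk at $t=0$ is
$$s\|w\|_F^2+2\sum_{i\le r,\ j>i}\Omega_{ij}^2(\alpha_i-\alpha_j)(z_i-z_j).$$
The squared speed is $\|w\|_F^2+2\sum_{i\le r,\,j>i}\Omega_{ij}^2(z_i-z_j)^2$. So the Hessian eigenvalues are $s$, when $r\ge2$, and $(\alpha_i-\alpha_j)/(z_i-z_N)$ for $i\le r<j$.

If none is negative, then $\alpha_1,\dots,\alpha_r$ are the $r$ largest eigenvalues of $M$. Since $d_r>0$, (9) forces $s>0$, and then $\alpha_i=\lambda_i$ for $i\le r$. This determines $Z$. Conversely, (9) with $\alpha_i=\lambda_i$ and $s>0$ defines a critical point in $\Theta_r$.

At that point, the eigenvalues divided by $s$ are $1$, when $r\ge2$, and
$$1+\frac{\bar\alpha-\lambda_j}{\lambda_i-\bar\alpha}\qquad(i\le r<j).$$
All are positive. The smallest occurs at $(i,j)=(r,r+1)$ and the largest at $(r,N)$. Their ratio is $\gamma(M)$. ∎

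## Appendix C: Proof of Theorem III.2

Proposition III.1 gives $\kappa^\star\le\Gamma$ for $D\ge D_r$. For $D\ge q-2$, take $\Theta=\{Z\in\mathcal M:\operatorname{tr}Z=0,\ \|Z\|_F=1\}$, which is an open subset of a sphere. Use the same loss and metric, and decode by the spectral projectors of $Z$. The only possible critical points are $\pm M^\circ/\|M^\circ\|_F$, with Hessians $\pm\|M^\circ\|_F\,I$. So $\kappa^\star=1$.

For the lower bounds, take a formulation that satisfies (B1) on $\mathcal M_\Gamma$, with $D\le q-3$. Shifting $Y$ by a multiple of $I_N$ and rescaling it preserves eigenvectors and $\mathcal M_\Gamma$. We may therefore assume that an affine family is defined on $\{\|M\|\le3r\}$.

Let $M_0=\operatorname{diag}(r,\dots,1,0,\dots,0)$, which is interior to $\mathcal M_\Gamma$. Let $\theta_0$ be a regular minimizer of $g_{M_0}$. Define
$$JE=\operatorname{grad}\langle\Phi,E\rangle(\theta_0),\qquad K=\{E\in\ker J:\operatorname{tr}E=0\}.$$
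Then $\dim K\ge q-1-D\ge2$.

For $E\in K$, the point $\theta_0$ is critical for every $M_t=M_0+tE$. Its Hessian $H(t)=H_0+tH_1$ is affine in $t$, with $H_0\succ0$. The operator $H_0^{-1}H_1$ is diagonalizable with real spectrum, which we denote by $\Sigma$.

**Lemma C.1.** *Every $E\in K$ has the block form $\operatorname{diag}(\alpha_1,\dots,\alpha_r,E_\perp)$. The set $\Sigma$ contains the numbers $\delta_i=\alpha_i-\alpha_{i+1}$ for $i<r$, and all eigenvalues of $S=\alpha_rI_n-E_\perp$.*

*Proof.* The implicit function theorem gives a locally unique $C^1$ branch $\theta(M)$ of regular minimizers near $M_0$. For small $t$ we have $\theta(M_t)=\theta_0$. By (B1), the coordinate vectors $e_1,\dots,e_r$ remain eigenvectors of $M_t$, which gives the block form.

Differentiate the identity $\pi_i(\theta(M))=v_iv_i^\top$ at $M_t$ in the direction $F=we_i^\top+e_iw^\top$, where $w\perp e_i$. Since $D\theta(M_t)=H(t)^{-1}J$, first-order perturbation of the eigenvector gives
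$$w^\top\big(\lambda_i(M_t)I-M_t\big)^{\dagger}w=w^\top\Big(D\pi_i(\theta_0)\big[H(t)^{-1}JF\big]\Big)e_i.\tag{10}$$
The right side is a linear combination, with constant coefficients, of the functions $(1+ts)^{-1}$ for $s\in\Sigma$.

For $i<r$ and $w=e_{i+1}$, the left side is $(1+t\delta_i)^{-1}$. For $i=r$ and $w$ a unit eigenvector of $S$ with eigenvalue $s'$, it is $(1+ts')^{-1}$. The functions $(1+ts)^{-1}$ for distinct real $s$ are linearly independent near $t=0$. Hence $\delta_i,s'\in\Sigma$. ∎

We now choose $E$. The function $E\mapsto\lambda_{\max}(S)+\lambda_{\min}(S)$ is odd and continuous, and $\dim K\ge2$. It therefore vanishes at some $E\ne0$. If $D<D_r$, then $\dim K>n(n+1)/2$, and we choose $E\neq0$ with $S=0$.

Since $E$ is traceless and nonzero, the $\delta_i$ and $S$ do not all vanish. Scale $E$ so that the largest of $\sigma:=\|S\|$ and the $|\delta_i|$ is $1$. Then $\|E\|\le2r$. For $|t|<1$, we have $\|M_t\|\le3r$, $M_t\in\mathcal M$, and
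$$\gamma(M_t)=\frac{1+\sigma|t|}{1-\sigma|t|}.$$

By Lemma C.1, $\pm\sigma\in\Sigma$ and $\rho:=\max_{s\in\Sigma}|s|\ge1$. In particular, $\Sigma$ has at least two elements, even if $\sigma=0$. The Hessian $H(t)$ is positive definite for $|t|<1/\rho$. Put $\tau=(\Gamma-1)/(\Gamma+1)$.

**Case 1: $\sigma/\rho\le\tau$.** All $M_t$ with $|t|<1/\rho$ lie in $\mathcal M_\Gamma$. At one end of this interval, $H(t)$ tends to a singular operator. The limit is nonzero because $\Sigma$ has at least two elements. Thus the condition number is unbounded. This case includes $\sigma=0$, and hence covers $D<D_r$.

**Case 2: $\sigma/\rho>\tau$.** Put $t_0=\tau/\sigma<1/\rho$. Then $M_{\pm t_0}\in\mathcal M_\Gamma$ and $H_\pm=H(\pm t_0)\succ0$. The operator $H_-^{-1}H_+$ has the eigenvalues $(1+t_0s)/(1-t_0s)$ for $s\in\Sigma$, which include $\Gamma$ and $1/\Gamma$. Therefore
$$\Gamma\le\frac{\lambda_{\max}(H_+)}{\lambda_{\min}(H_-)},\qquad \Gamma\le\frac{\lambda_{\max}(H_-)}{\lambda_{\min}(H_+)}.$$
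Multiplying gives $\operatorname{cond}(H_+)\operatorname{cond}(H_-)\ge\Gamma^2$, so one of the two is at least $\Gamma$. ∎

## Appendix D: Proof of Theorem III.3

Put $\zeta_i=\beta_i+1/\beta_i$ for $i\le r$ and $\zeta_{r+1}=2$. Let $\Delta=\min_{i\le r}(\zeta_i-\zeta_{i+1})>0$ and $D=\dim\Theta$. We use three standard results.

- **Random matrices** [16], [17]. In probability, $\lambda_i(Y)\to\zeta_i$ for $i\le r+1$ and $\lambda_N(Y)\to-2$. The mean spectral distribution of $W$ converges to the semicircle law, and $\mathbb E\|W\|\to2$.
- **Gaussian concentration** [17]. An $L$-Lipschitz function of $\Xi$ deviates from its mean by at least $u$ with probability at most $2e^{-u^2/(2L^2)}$.
- **Prékopa–Leindler** [18]. Let $0<t<1$. If nonnegative measurable functions on a Euclidean space satisfy $h((1-t)x+ty)\ge f_1(x)^{1-t}f_2(y)^t$ for all $x,y$, then $\int h\ge(\int f_1)^{1-t}(\int f_2)^t$.

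The first gives $\gamma(Y)\to(\zeta_r+2)/(\zeta_r-2)=\kappa_\beta$. With Proposition III.1, this proves the statement about $\Theta_r$.

Fix $\nu\in(0,\min\{\Delta/4,1/2\})$ so small that
$$\Big(\frac{1-\nu}{1+\nu}\Big)^2\frac{\zeta_r+2-3\nu}{\zeta_r-2+3\nu}>\kappa_\beta-\frac\delta2.$$
Let $\mathcal T$ be the set of matrices with $|\lambda_i-\zeta_i|\le\nu$ for $i\le r+1$ and $\lambda_N\ge-2-\nu$. Then $\mathbb P(Y\in\mathcal T)\to1$, and $d_{\min}\ge\Delta/2$ on $\mathcal T$. It suffices to prove that, for large $N$,
$$\mathbb P\big(Y\in\mathcal T\text{ and some regular minimizer has }\operatorname{cond}<\kappa_\beta-\delta\big)\le e^{-cN^2}.\tag{11}$$
All constants below depend only on $r$, the $\beta_i$, and $\delta$.

### A. The Matrices That Share a Minimizer

Fix $\theta$. Let $L_\theta$ be the affine space of matrices $M$ for which $\theta$ is critical. Its direction is $K_\theta=\ker J_\theta$, where $J_\theta E=\operatorname{grad}\langle\Phi,E\rangle(\theta)$, so its codimension is at most $D$. The Hessian $H(M)$ at $\theta$ is affine on $L_\theta$.

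Define the *leaf* $F_\theta=\{M\in L_\theta\cap\mathcal M:H(M)\succ0\}$, and suppose that it is nonempty. It is relatively open in $L_\theta$. By (B1), the decoded vectors $v_1,\dots,v_r$ are therefore eigenvectors of every $M\in L_\theta$, with eigenvalues $\alpha_i(M)$. Let $\mathcal V$ be their orthogonal complement, and put $S(M)=(\alpha_r(M)I-M)|_{\mathcal V}$. We claim that
$$F_\theta=\{M\in L_\theta:\ \alpha_1(M)>\dots>\alpha_r(M),\ S(M)\succ0\}.$$
One inclusion is (B1). For the other, the right side is a convex subset of $\mathcal M$ on which $\lambda_{\min}(H)$ never vanishes, by (B2). This eigenvalue is positive at one point, and hence throughout.

In particular, leaves are convex, and
$$M\in F_\theta,\quad E\in K_\theta,\quad 2\|E\|<d_{\min}(M)\quad\Longrightarrow\quad M+E\in F_\theta.\tag{12}$$

Let $F_\theta'$ be the part of $F_\theta$ where $d_{\min}\ge\Delta/4$ and $\|M\|\le\zeta_1+\Delta$. Take $M,M'\in F'_\theta$ and $c_0=\Delta/(20(\zeta_1+\Delta))$. By (12), $M'+c_0(M'-M)\in F_\theta$. Since $H$ is affine,
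$$H(M')\succeq\frac{c_0}{1+c_0}H(M)\qquad(M,M'\in F'_\theta).\tag{13}$$

### B. Decomposition into Leaves

We now decompose Lebesgue measure along the leaves. Similar decompositions are used in optimal transport [19], [20].

Let $\mathcal I=\{(M,\theta):M\in F_\theta\}$. By the analytic implicit function theorem, $\mathcal I$ is an analytic manifold and its projection to $\mathbb S$ is a local diffeomorphism. Equip it with the pulled-back Lebesgue measure. On each connected component, analyticity shows that $\operatorname{rank}J_\theta$ is maximal outside a closed null set. The remaining open set $\mathcal I_0$ is a union of leaves, because leaves are connected and the rank depends only on $\theta$.

**Lemma D.1.** *The measure on $\mathcal I_0$ is a mixture of measures on its leaves, with the following two properties.*

1. *On each leaf, the density is proportional to $\det(T^*H(M)T)$, for an injective linear map $T$ into $T_\theta\Theta$ that is fixed on the leaf.*
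2. *On each leaf, there is a fixed linear map $U:\mathcal V\to T_\theta\Theta$ with $S(M)=U^*H(M)U$.*

*Proof.* Fix $(M_1,\theta_1)\in\mathcal I_0$ and put $K=K_{\theta_1}$. For small $u\in K^\perp$, let $\theta(u)$ be the nearby regular minimizer for $M_1+u$. Since the rank is locally constant,
$$K_{\theta(u)}=\{k+R_uk:k\in K\}$$
with $R_u:K\to K^\perp$ smooth in $u$. The derivative $T=D\theta(u)=H(M_1+u)^{-1}J_{\theta(u)}|_{K^\perp}$ is injective. After shrinking the domain, $u\mapsto\theta(u)$ is injective as well.

The map $k\mapsto\Psi(u,k)=M_1+u+k+R_uk$ parametrizes $L_{\theta(u)}$. Differentiating the critical point equation in $u$, at $M=\Psi(u,k)$, gives $H(M)T=J_{\theta(u)}D_u\Psi$. Here $D_u\Psi$ maps $K^\perp$ to itself and is the identity at $k=0$. With $\widehat H(M)=T^*H(M)T$, it follows that
$$D_u\Psi=\widehat H(M_1+u)^{-1}\widehat H(M).\tag{14}$$

The full derivative of $\Psi$ is block triangular with determinant $\det D_u\Psi$. So $(u,k)\mapsto(\Psi(u,k),\theta(u))$, restricted to $\Psi(u,k)\in F_{\theta(u)}$, is a chart onto an open union of leaves. Countably many such charts cover $\mathcal I_0$. Assign each leaf to the first chart containing it, and change variables using (14). This proves property 1.

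For property 2, let $v(u)$ be a smooth unit $r$-th eigenvector of $M_1+u$. It is an eigenvector of every $\Psi(u,k)$. Differentiate this relation in a direction $h\in K^\perp$ and project onto $\mathcal V$:
$$P_{\mathcal V}\,(D_u\Psi[h])\,v=S(M)\,P_{\mathcal V}Dv[h].$$
By (14), this reads $C_1\widehat H(M)=S(M)C_2$, where
$$C_1h=P_{\mathcal V}\big(\widehat H(M_1+u)^{-1}h\big)v,\qquad C_2h=P_{\mathcal V}Dv[h]$$
are fixed on the leaf. The map $C_1$ is onto $\mathcal V$, because $E\mapsto P_{\mathcal V}Ev$ is onto and vanishes on $K_{\theta(u)}$, a complement of $K^\perp$.

With $B=C_2C_1^*$, we obtain
$$S(M)B=C_1\widehat H(M)C_1^*\succ0.$$
Thus $B$ is diagonalizable with positive eigenvalues, and $S(M)B=B^*S(M)$ on the whole leaf. Since $B^{-1/2}$ is a polynomial in $B$, we also have $S(M)B^{-1/2}=(B^{-1/2})^*S(M)$. Hence $U=TC_1^*B^{-1/2}$ satisfies
$$U^*H(M)U=(B^{-1/2})^*S(M)B^{1/2}=S(M).$$
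This proves property 2. ∎

### C. Good Conditioning Is Rare for a Fixed Minimizer

Fix a leaf of $\mathcal I_0$, and suppose that
$$\mathcal G=\{M\in F_\theta\cap\mathcal T:\operatorname{cond}H(M)<\kappa_\beta-\delta\}$$
is nonempty. By Lemma D.1, the operator $G=U^*U$ satisfies
$$\lambda_{\min}(H(M))\,G\preceq S(M)\preceq\lambda_{\max}(H(M))\,G.\tag{15}$$
Evaluating at a point of $\mathcal G$ gives $\operatorname{cond}G\le C$. So $\bar G=nG/\operatorname{tr}G$ satisfies $\|\bar G\|_F\le C\sqrt N$.

Let $\chi$ vanish below $2-2\nu$, equal $1$ above $2-\nu$, and be linear in between. For any $M\in\mathbb S$, let $\widetilde M$ be the compression of $M-M_\star$ to $\mathcal V$, and put $\chi_\pm=\chi(\pm\widetilde M)$. Consider the four statistics
$$\operatorname{tr}\chi_\pm,\qquad\operatorname{tr}(\chi_\pm\bar G).$$

At $M=Y$, the law of $\widetilde M$ is invariant under rotation and sign change. So the four statistics have a common mean $b_N$, and $b_N\ge cN$ by the semicircle law. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Hence all four are $C$-Lipschitz functions of $\Xi$.

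Suppose that all four are within $\nu b_N$ of $b_N$ at some $M\in\mathcal G$. The operator $S(M)$ differs from $\lambda_r(M)I-\widetilde M$ by a compression of $M_\star$, which has bounded trace norm. Thus
$$\operatorname{tr}(\chi_+S)\le(\zeta_r-2+3\nu)(1+\nu)b_N+C,$$
$$\operatorname{tr}(\chi_-S)\ge(\zeta_r+2-3\nu)(1-\nu)b_N-C.$$
By (15) and the choice of $\nu$, for large $N$,
$$\operatorname{cond}H(M)\ge\frac{\operatorname{tr}(\chi_-S)}{\operatorname{tr}(\chi_-\bar G)}\cdot\frac{\operatorname{tr}(\chi_+\bar G)}{\operatorname{tr}(\chi_+S)}>\kappa_\beta-\delta.$$
This is a contradiction. At every point of $\mathcal G$, one statistic therefore deviates from its mean by at least $cN$.

From now on, use the coordinates $x=\sqrt{N/2}\,(M-M_\star)$, in which $Y$ has the standard Gaussian density $\varphi$. Since $\sqrt{2D}=o(N)$, Gaussian concentration gives
$$\mathbb P\big(\operatorname{dist}(\Xi,\mathcal G)\le\sqrt{2D}\big)\le8e^{-c_1N^2},\tag{16}$$
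where $c_1>0$ does not depend on the leaf.

### D. Summation over the Leaves

Let $p\le D$ be the codimension of the leaf. Integrals over subsets of $L_\theta$ and $K_\theta$ use $(q-p)$-dimensional Lebesgue measure.

We have $\varphi(x+u)+\varphi(x-u)\ge2\varphi(x)e^{-\|u\|_F^2/2}$. Integrate this over $x\in\mathcal G$ and over the ball of radius $\sqrt{2D}$ in $K_\theta^\perp$. That ball has Gaussian measure at least $1/2$, so (16) yields
$$\int_{\mathcal G}\varphi\le16\,(2\pi)^{-p/2}e^{-c_1N^2}.\tag{17}$$

Let $\mathcal A=\{\xi\in K_\theta:\sqrt{2/N}\,\|\xi\|\le6\}$. Jensen's inequality gives $\mathbb E\|P_{K_\theta}W\|\le\mathbb E\|W\|\le3$ for large $N$. By Markov's inequality,
$$\int_{\mathcal A}\varphi\ge\tfrac12(2\pi)^{-p/2}.\tag{18}$$

Put $s=\Delta/48$ and $t=s/(1+s)$. Adding an element of $s\mathcal A$ to $x$ changes $M$ by at most $\Delta/8$ in spectral norm. By (12) and Weyl's inequality, $\mathcal G+s\mathcal A\subset F'_\theta$.

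Define the probability density $\varphi_s(y)=(1+s)^{-q}\varphi(y/(1+s))$ on $\mathbb S$. We have $(x+s\xi)/(1+s)=(1-t)x+t\xi$, and $\varphi$ is log-concave. The Prékopa–Leindler inequality on the affine spaces parallel to $K_\theta$, followed by (17) and (18), gives
$$\int_{F'_\theta}\varphi_s\ \ge\ (1+s)^{-p}\Big(\int_{\mathcal G}\varphi\Big)^{1-t}\Big(\int_{\mathcal A}\varphi\Big)^{t}\ \ge\ (1+s)^{-D}\Big(\frac{e^{c_1N^2}}{32}\Big)^{t}\int_{\mathcal G}\varphi.$$

By (13), the leaf density $\varrho$ of Lemma D.1 varies by a factor of at most $C^D$ on $F'_\theta$, and $\mathcal G\subset F'_\theta$. Therefore
$$\int_{\mathcal G}\varphi\,\varrho\ \le\ C^{D+1}e^{-tc_1N^2}\int_{F_\theta}\varphi_s\,\varrho.$$
This also holds when $\mathcal G$ is empty.

Integrate this inequality over all leaves. The left side becomes an upper bound for the probability in (11). The integral on the right becomes $\int_{\mathcal I}\varphi_s$, which is at most the largest number of regular minimizers. The probability in (11) is thus at most
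$$C^{D+1}e^{-tc_1N^2}e^{o(N^2)}\le e^{-cN^2},$$
since $D=o(N^2)$. ∎
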